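\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\gv}{\bm{g}}
\newcommand{\mm}{\bm{m}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ww}{\bm{w}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\ragg}{\textup{\textsc{ARAgg}}}

\title{A Short Convergence Proof for Byzantine-Robust Learning\\ via a Change of Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine robust learning, a server trains a model with the help of workers, some of whom may lie. Karimireddy, He and Jaggi proved that robustly aggregating the workers' momenta reaches the best possible error even when the honest workers hold different data. The standard proof follows the mean and the spread of the honest momenta separately, and recombines them in a Lyapunov function. We show that one recursion suffices. We compare every honest momentum with the same vector, the global gradient, and measure these errors in a norm determined by the aggregator. What remains is the two-step proof for momentum SGD on one machine. The argument takes about half a page, includes the overparameterized case, and tolerates more heterogeneity than the original. We also give a short proof that bucketing supplies the required aggregator.
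\end{abstract}

\section{Introduction}

Training a model across many machines means relying on machines that one does not control. Some of them, called \emph{Byzantine}, may be faulty or hostile, and a single one can ruin an average of gradients. The server therefore uses a robust aggregation rule. The error of such a rule grows with the disagreement among the honest workers, which comes both from sampling noise and from differences in their data.

\citet{khj22}, henceforth KHJ, showed how to handle the two together. Their main theorem gives the convergence rate of worker momentum combined with any robust aggregator. It is Theorem~V in their appendix, and its two special cases are their Theorem~II (bounded heterogeneity) and Theorem~IV (overparameterization). Their Theorem~I constructs suitable aggregators by bucketing, and their Theorem~III shows that the limiting error is of optimal order. The convergence proof uses three lemmas, five recursions and a potential function with four terms. In this work we show that it need be no harder than the case of a single honest worker.

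Our contributions are the following.
\begin{itemize}[itemsep=1mm]
\item We prove the convergence theorem of KHJ from the smoothness inequality and one recursion (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{app:proof}. It uses no auxiliary lemma and no potential function.
\item The algorithm and the relation between momentum and step-size are unchanged, and all constants are explicit. The condition $60c\delta B^2<1$ is relaxed to $8c\delta B^2<1$, and only the average loss needs to be smooth.
\item To make the guarantee self-contained from end to end, we also prove the bucketing theorem (Theorem~\ref{thm:bucket}). This part mostly assembles known arguments.
\end{itemize}

\textbf{Setup and notations.}
Among $n$ workers, those in $\cG$ are good, and $N:=|\cG|$. For a family $\zz=(\zz_i)_{i\in\cG}$ of vectors in $\mathbb{R}^d$, its \emph{mean} and \emph{spread} are
\[
\bar\zz:=\tfrac1N\textstyle\sum_{i\in\cG}\zz_i\,,\qquad V(\zz):=\tfrac1N\textstyle\sum_{i\in\cG}\norm{\zz_i-\bar\zz}^2\,.
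\]
We minimize $f:=\frac1N\sum_{i\in\cG}f_i$, which has an $L$-Lipschitz gradient and a finite infimum $f^\star$. We start at $\xx^0$ with $F^0:=f(\xx^0)-f^\star>0$. In round $t$, good worker $i$ draws a stochastic gradient $\gv_i^t$. Given the earlier rounds, these are independent, have means $\nabla f_i(\xx^{t-1})$, and have variance at most $\sigma^2$. Heterogeneity is bounded by
\begin{equation}\label{eq:het}
\tfrac1N\textstyle\sum_{i\in\cG}\norm{\nabla f_i(\xx)-\nabla f(\xx)}^2\le\zeta^2+B^2\norm{\nabla f(\xx)}^2\qquad\text{for all }\xx\,.
\end{equation}

\textbf{Byzantine attack model.}
The set $\cG$ is fixed and unknown, and $N\ge(1-\delta)n$ for a known $\delta<1/2$. The other workers may send anything. Their messages may depend on all that has happened so far, including the good messages and the server's random choices in the current round.

\section{Related work}

\textbf{Robust aggregation of momenta.}
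The usual analysis goes back to \citet{khj21} for identically distributed data. It has one lemma for the spread of the good momenta, one for the error of their mean, and one for the decrease of $f$. KHJ and \citet{farhadkhani22} follow this plan. Later results include those of \citet{allouah23a} for $B=0$ and of \citet{ruan26} under \eqref{eq:het}. The latter single out the coupling between heterogeneity and the trajectory as the difficulty when $B>0$. \citet{otsuka26} recover the known rate by introducing a sequence of virtual iterates.

The closest work to ours is \citet{farhadkhani24}, on Polyak--{\L}ojasiewicz functions with $B=0$. Their Lyapunov function contains a weighted sum of the squared error of the mean and the spread, which up to the weights is our quadratic form. They derive a separate recursion for each summand. Our observation is that this sum is the squared norm of one vector, which is itself a moving average, so that the separate derivations can be dropped.

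\textbf{Exact gradients.}
Without noise no momentum is needed, and short proofs are known. \citet{allouah23b} analyze robust gradient descent under \eqref{eq:het}, and \citet{gaucher26} reduce this setting to optimization with an inexact gradient oracle.

\textbf{Momentum without attackers.}
The two steps of our proof are borrowed from this literature. Recursions for the error of a momentum estimate are standard, see e.g.\ \citet{cutkosky19}. The form of the smoothness inequality which keeps the squared step length appears in \citet{li21}, and was used against Byzantine workers by \citet{gorbunov23}. The two are combined for momentum methods by \citet{guo21} and \citet{fatkhullin23}.

\textbf{Aggregation rules.}
Our bound for the geometric median is the argument of \citet{minsker15} and \citet{cohen16}, which KHJ also use. The bound for Krum and the dimension-free bound for the coordinate-wise median follow \citet{allouah23a}. Both that paper and \citet{gorbunov23} revisit the analysis of bucketing.

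\section{Obtaining a robust aggregator from bucketing}

In this section we isolate the one property of the aggregator that the convergence proof uses, and show that bucketing provides it.

\subsection{Robust aggregators}

\begin{definition}[$(\delta_{\max},c)$-\ragg, after KHJ]\label{def:agg}
Let $\delta\le\delta_{\max}<1/2$. Consider any random inputs $\xx_1,\dots,\xx_n$ with a good set of size at least $(1-\delta)n$, such that $\E\norm{\xx_i-\xx_j}^2\le\rho^2$ for a uniformly random pair of distinct good indices. The output $\hat\xx$, computed without knowing $\rho$, must satisfy $\E\norm{\hat\xx-\bar\xx}^2\le c\delta\rho^2$.
\end{definition}

Since $\norm{\xx_i-\xx_j}^2\le2\norm{\xx_i-\bar\xx}^2+2\norm{\xx_j-\bar\xx}^2$, we can always take $\rho^2=4\E V(\xx)$. Hence such an aggregator satisfies, with $\kappa=4c\delta$,
\begin{equation}\label{eq:robust}
\E\norm{\hat\xx-\bar\xx}^2\le\kappa\,\E V(\xx)\,.
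\end{equation}
This is the robustness criterion of \citet{allouah23a}, required only in expectation.

\begin{remark}[Random or fixed pairs]
The definition in KHJ leaves $i,j$ unquantified. Their convergence proof draws the workers at random, and \citet{gorbunov23} make this reading explicit. One could instead ask for the guarantee only when every fixed pair obeys the bound. For rules whose output distribution ignores the order of the inputs the two readings agree, as one sees by randomly permuting the good inputs. For other rules the fixed-pair reading makes the convergence theorem false (Appendix~\ref{app:examples}).
\end{remark}

\subsection{Bucketing}

Let $s:=\lfloor\delta_{\max}/\delta\rfloor$, $K:=\lceil n/s\rceil$ and $q:=\lfloor\delta n\rfloor$. Bucketing splits the inputs uniformly at random into $K$ buckets whose sizes differ by at most one, and computes their averages $\yy_1,\dots,\yy_K$. It then returns one of the following: their geometric median, their coordinate-wise median, or the output of Krum \citep{blanchard17}. Krum selects the $\yy_k$ of least \emph{score}, the sum of squared distances to its $K-q-1$ nearest points, itself included. If $\delta=0$ or $K=1$ we return the plain average.

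When $s$ divides $n$, which is the case treated in the proof of KHJ, this is exactly their procedure. Otherwise it matters that the sizes are balanced (Appendix~\ref{app:examples}).

\begin{theorem}\label{thm:bucket}
Suppose that $\delta\le\delta_{\max}$, where $0<\delta_{\max}<1/2$ for the two medians and $0<\delta_{\max}<1/3$ for Krum. Then bucketing is a $(\delta_{\max},c)$-\ragg{} with
\[
c=\frac{24}{\delta_{\max}(1-2\delta_{\max})^2}\,.
\]
\end{theorem}

The inputs need not be independent. This is useful because the momenta of different workers depend on each other through the iterates.

\section{Robust non-iid optimization using a single recursion}

We now state the convergence theorem and explain the idea of its proof.

\subsection{The algorithm}

Starting from $\mm_i^0=\bm 0$, the method of KHJ performs for $t\ge1$
\begin{equation}\label{eq:alg}
\mm_i^t=\beta\mm_i^{t-1}+\alpha\gv_i^t\quad(i\in\cG)\,,\qquad
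\hat\mm^t=\ragg(\mm_1^t,\dots,\mm_n^t)\,,\qquad
\xx^t=\xx^{t-1}-\eta\hat\mm^t\,,
\end{equation}
where $\alpha=1-\beta=8L\eta\in(0,1]$. The vectors $\mm_i^t$ with $i\notin\cG$ are arbitrary.

\subsection{Convergence rates}

\begin{theorem}\label{thm:main}
Suppose that the aggregator satisfies \eqref{eq:robust} and that $2\kappa B^2<1$. Put $\sigma_\kappa^2:=\sigma^2(\kappa+1/N)$. Then for every $T\ge1$ the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac{1-2\kappa B^2}{T}\sum_{t=1}^T\E\norm{\nabla f(\xx^{t-1})}^2\le2\kappa\zeta^2+2\alpha\sigma_\kappa^2+\frac{20LF^0}{\alpha T}\,.
\end{equation}
In particular, take a $(\delta_{\max},c)$-\ragg{} with $\delta\le\delta_{\max}$ and $8c\delta B^2<1$. With $\kappa=4c\delta$ and $\alpha=\min\{1,\sqrt{10LF^0/(\sigma_\kappa^2T)}\}$ (so $\alpha=1$ if $\sigma=0$), we have
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\xx^{t-1})}^2\le\frac{1}{1-8c\delta B^2}\bigg(8c\delta\zeta^2+26\,\sigma\sqrt{\frac{LF^0}{T}\Big(c\delta+\frac1n\Big)}+\frac{20LF^0}{T}\bigg)\,.
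\end{equation}
\end{theorem}

The bound \eqref{eq:rate} is the rate in Theorem~V of KHJ, with $8$ in place of $60$. Setting $B=0$ gives their Theorem~II, and setting $\zeta=0$ gives their Theorem~IV.

\begin{remark}[Initialization]\label{rem:init}
KHJ leave $\mm_i^0$ unspecified in their algorithm, and use $\mm_i^1=\gv_i^1$ in their proof. Our proof covers this start too, with $LF^0$ replaced throughout by $LF^0+\kappa\zeta^2+\sigma_\kappa^2$. Up to constants, this adds $\sigma^2(c\delta+1/n)/\sqrt T$ inside the bracket in \eqref{eq:rate}. The last display in the proof of KHJ has a corresponding term, of the same order when $c\delta\ge1/n$, which their statement omits. With that start and their step-size, some such term is necessary (Appendix~\ref{app:examples}). The zero start gives their rate exactly as stated.
\end{remark}

\begin{remark}[Larger heterogeneity]\label{rem:sharp}
Fix $\theta\in(0,1)$ and use $L\eta=\sqrt\theta\,\alpha$ instead. The same proof gives
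\[
\Big(1-\frac{\kappa B^2}{1-\theta}\Big)\frac1T\sum_{t=1}^T\E\norm{\nabla f(\xx^{t-1})}^2\le\frac{\kappa\zeta^2}{1-\theta}+\frac{\alpha\sigma_\kappa^2}{\theta(1-\theta)}+\frac{4LF^0}{\theta\alpha T}\,.
\]
Thus any $\kappa B^2<1$ can be tolerated. For $\alpha=T^{-1/2}$ and small $\theta$, the limiting bound is arbitrarily close to $\kappa\zeta^2/(1-\kappa B^2)$, the order of the lower bound of \citet{ruan26}.
\end{remark}

\subsection{Avoiding separate recursions by changing the norm}

Rather than following the average momentum, we follow the whole family of errors $\ee_i^t=\mm_i^t-\nabla f(\xx^{t-1})$, and measure it by
\begin{equation}\label{eq:Q}
Q(\zz):=\norm{\bar\zz}^2+\kappa V(\zz)\,.
\end{equation}
This is a squared Euclidean norm on families (a seminorm if $\kappa=0$). It is chosen so that the mean squared error of the server's direction is at most $2\E Q(\ee^t)$. After this observation the attackers play no further part.

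It is important that worker $i$ is compared with $\nabla f$, although its momentum estimates $\nabla f_i$. A step of the server then shifts all errors by the same vector, so it does not affect their spread. Heterogeneity averages to zero, so it does not affect their mean. The two perturbations are therefore orthogonal for $Q$, and one use of convexity handles both.

This replaces the four recursions that KHJ use for the noise of one worker, the noise of the mean, the heterogeneity of the momenta, and the error of the mean. We sum our recursion without unrolling it. Hence the discounted sum of past gradient norms, which needs a fifth recursion in KHJ, never appears, and $B>0$ costs no extra work.

\section{Conclusion}

A robust aggregator determines a norm on the states of the good workers. In this norm, Byzantine robust momentum on heterogeneous data can be analyzed like ordinary momentum with a biased stochastic gradient. The squared bias is at most $\kappa(\zeta^2+B^2\norm{\nabla f}^2)$ and the variance is at most $\sigma^2(\kappa+1/N)$. These two quantities account for the rate of KHJ, including its limiting error and its improvement under overparameterization.

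\appendix

\section{Robustness of bucketing (Proof of Theorem~\ref{thm:bucket})}

Note that $q\le\delta sK\le\delta_{\max}K$. If $\delta=0$ or $K=1$, then all inputs are good and the output is exact. So assume $K\ge2$. Since $n\ge(K-1)s+1$, every bucket has size at least $\lfloor n/K\rfloor\ge\lfloor(s+1)/2\rfloor\ge s/2$.

\subsection{Two lemmas}

\begin{lemma}[Good buckets]\label{lem:buckets}
Fix the good inputs, and let $S$ be the set of buckets containing only good inputs. Then $\E\sum_{k\in S}\norm{\yy_k-\bar\xx}^2\le2KV(\xx)/s$.
\end{lemma}
\begin{proof}
Put $\zz_i=\xx_i-\bar\xx$ for $i\in\cG$ and $\zz_i=\bm0$ otherwise. These $n$ vectors sum to zero, so $\sum_{i\ne j}\langle\zz_i,\zz_j\rangle\le0$. Let $\ww_k$ be their average over bucket $k$, which is a uniformly random set of some size $r\ge s/2$. Expanding the square and dropping the cross terms gives
\[
\E\norm{\ww_k}^2\le\tfrac1{rn}\textstyle\sum_{i=1}^n\norm{\zz_i}^2\le2V(\xx)/s\,.
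\]
Sum over all $K$ buckets, and note that $\ww_k=\yy_k-\bar\xx$ for $k\in S$.
\end{proof}

\begin{lemma}[The three rules]\label{lem:rules}
Let $K>2q$, and for Krum let $K\ge2q+2$. For any points $\yy_1,\dots,\yy_K,\uu$ and any set $S$ of at least $K-q$ indices, the output $\hat\yy$ of each rule satisfies
\[
\norm{\hat\yy-\uu}^2\le\frac{12KW}{(K-2q)^2}\,,\qquad\text{where }W:=\sum_{k\in S}\norm{\yy_k-\uu}^2\,.
\]
\end{lemma}
\begin{proof}
Translate so that $\uu=\bm0$. For the geometric median, the differences $\norm{\hat\yy-\yy_k}-\norm{\yy_k}$ have a nonpositive sum. Each is at least $-\norm{\hat\yy}$, and also at least $\norm{\hat\yy}-2\norm{\yy_k}$. Using the second bound on $S$ and the first elsewhere,
\[
(K-2q)\norm{\hat\yy}\le2\textstyle\sum_{k\in S}\norm{\yy_k}\le2\sqrt{KW}\,.
\]
For the coordinate-wise median, square this bound in each coordinate and add.

For Krum, the score of $\yy_k$ is at most $\sum_{l\in S}\norm{\yy_k-\yy_l}^2$. The average of this over $k\in S$ is at most $2W$, so the score of $\hat\yy$ is at most $2W$. Of the points in that score, at least $K-2q-1\ge(K-2q)/2$ are indexed by $S$. Summing $\norm{\hat\yy}^2\le2\norm{\hat\yy-\yy_l}^2+2\norm{\yy_l}^2$ over them gives $(K-2q)\norm{\hat\yy}^2\le12W$.
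\end{proof}

\subsection{Proof of the theorem}

At most $q$ buckets contain a bad input, and $K-2q\ge(1-2\delta_{\max})K$. For Krum, $K>3q$ and $K\ge2$ give $K\ge2q+2$. Apply Lemma~\ref{lem:rules} with $\uu=\bar\xx$, and then Lemma~\ref{lem:buckets}, to get
\[
\E\norm{\hat\xx-\bar\xx}^2\le\frac{24\,\E V(\xx)}{s(1-2\delta_{\max})^2}\,.
\]
Finally, $1/s\le2\delta/\delta_{\max}$ and $2\E V(\xx)=N^{-2}\sum_{i,j\in\cG}\E\norm{\xx_i-\xx_j}^2\le\rho^2$. \qed

\section{Convergence on non-iid data (Proof of Theorem~\ref{thm:main})}

\subsection{The proof}\label{app:proof}

Set $\xx^{-1}:=\xx^0$ and $\hat\mm^0:=\bm0$. With $Q(\zz)=\norm{\bar\zz}^2+\kappa V(\zz)$ as in \eqref{eq:Q}, define for $t\ge0$
\[
\nabla^t:=\nabla f(\xx^{t-1})\,,\qquad\ee_i^t:=\mm_i^t-\nabla^t\quad(i\in\cG)\,,\qquad E_t:=\E Q(\ee^t)\,.
\]
All second moments below are finite, by induction on $t$.

\paragraph{Descent.}
The family $\ee^t$ has mean $\bar\mm^t-\nabla^t$ and the same spread as $\mm^t$. So by \eqref{eq:robust},
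\begin{equation}\label{eq:agg}
\E\norm{\hat\mm^t-\nabla^t}^2\le2\E\norm{\bar\mm^t-\nabla^t}^2+2\E\norm{\hat\mm^t-\bar\mm^t}^2\le2E_t\,.
\end{equation}
Smoothness of $f$ gives
\[
\tfrac2\eta\big(f(\xx^t)-f(\xx^{t-1})\big)\le-2\langle\nabla^t,\hat\mm^t\rangle+L\eta\norm{\hat\mm^t}^2=\norm{\hat\mm^t-\nabla^t}^2-\norm{\nabla^t}^2-(1-L\eta)\norm{\hat\mm^t}^2\,.
\]
Taking expectations and summing,
\begin{equation}\label{eq:descent}
\sum_{t=1}^T\E\Big[\norm{\nabla^t}^2+(1-L\eta)\norm{\hat\mm^t}^2\Big]\le\frac{2F^0}{\eta}+2\sum_{t=1}^TE_t\,.
\end{equation}

\paragraph{Recursion.}
The momentum update reads $\ee^t=\beta\ee^{t-1}+\alpha\bb^t+\alpha\xiv^t$, where
\[
\bb_i^t:=\tfrac\beta\alpha\big(\nabla^{t-1}-\nabla^t\big)+\big(\nabla f_i(\xx^{t-1})-\nabla^t\big)\,,\qquad\xiv_i^t:=\gv_i^t-\nabla f_i(\xx^{t-1})\,.
\]
The first term of $\bb_i^t$ does not depend on $i$, and its norm is at most $\frac{L\eta}{\alpha}\norm{\hat\mm^{t-1}}=\frac18\norm{\hat\mm^{t-1}}$. The second term averages to zero over $\cG$. Hence by \eqref{eq:het},
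\begin{equation}\label{eq:bias}
Q(\bb^t)\le\tfrac1{64}\norm{\hat\mm^{t-1}}^2+\kappa\big(\zeta^2+B^2\norm{\nabla^t}^2\big)\,.
\end{equation}
Given the earlier rounds, $\ee^{t-1}$ and $\bb^t$ are fixed, while the $\xiv_i^t$ are centered and independent. So the cross term with $\xiv^t$ in $Q(\ee^t)$ has expectation zero, and $\E Q(\xiv^t)\le\sigma^2/N+\kappa\sigma^2=\sigma_\kappa^2$. Since $Q$ is convex,
\begin{equation}\label{eq:rec}
E_t\le\beta E_{t-1}+\alpha\E Q(\bb^t)+\alpha^2\sigma_\kappa^2\,.
\end{equation}
Sum over $t$, move $\beta\sum_{t=1}^{T-1}E_t$ to the left, and divide by $\alpha$:
\begin{equation}\label{eq:sum}
\sum_{t=1}^TE_t\le\frac{\beta E_0}{\alpha}+\sum_{t=1}^T\E Q(\bb^t)+T\alpha\sigma_\kappa^2\,.
\end{equation}

\paragraph{Combining the two.}
Insert \eqref{eq:sum} and \eqref{eq:bias} into \eqref{eq:descent}. The terms $\norm{\hat\mm^t}^2$ can be dropped, because $\frac2{64}\le\frac78\le1-L\eta$. This leaves
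\[
(1-2\kappa B^2)\sum_{t=1}^T\E\norm{\nabla^t}^2\le\frac{16LF^0+2\beta E_0}{\alpha}+2T\big(\kappa\zeta^2+\alpha\sigma_\kappa^2\big)\,.
\]
Here $E_0=\norm{\nabla f(\xx^0)}^2\le2LF^0$, since a gradient step of size $1/L$ from $\xx^0$ lowers $f$ by at least $E_0/(2L)$. This proves \eqref{eq:main}. For the stated $\alpha$, the last two terms of \eqref{eq:main} total at most $4\sigma_\kappa\sqrt{10LF^0/T}+20LF^0/T$. As $\kappa=4c\delta$ and $N\ge n/2$, we have $\sigma_\kappa^2\le4\sigma^2(c\delta+1/n)$, and \eqref{eq:rate} follows. \qed

\subsection{The two variants}

\paragraph{Proof of Remark~\ref{rem:init}.}
If $\mm_i^1=\gv_i^1$, then $\ee^1=\bb^1+\xiv^1$. Using \eqref{eq:bias}, $2\kappa B^2<1$ and $\norm{\nabla^1}^2\le2LF^0$, we get $E_1\le\Delta:=LF^0+\kappa\zeta^2+\sigma_\kappa^2$. Thus \eqref{eq:rec} holds at $t=1$ with $\Delta$ in place of $\beta E_0$. The rest is unchanged, and $16LF^0+2\Delta\le20\Delta$. To simplify the resulting rate, use $2\sigma_\kappa\sqrt{\kappa\zeta^2/T}\le\kappa\zeta^2+\sigma_\kappa^2/T$. \qed

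\paragraph{Proof of Remark~\ref{rem:sharp}.}
Use $Q(\zz)=\norm{\bar\zz}^2/\theta+\kappa V(\zz)/(1-\theta)$. By Young's inequality, \eqref{eq:agg} and \eqref{eq:descent} hold with $E_t$ in place of $2E_t$. In \eqref{eq:bias}, $\kappa$ becomes $\kappa/(1-\theta)$, and $\frac1{64}$ becomes $(\beta L\eta/\alpha)^2/\theta=\beta^2\le1-L\eta$. So the terms $\norm{\hat\mm^t}^2$ can again be dropped. Finally, $\E Q(\xiv^t)\le\sigma_\kappa^2/(\theta(1-\theta))$, and both $2F^0/\eta$ and $E_0/\alpha$ are at most $2LF^0/(\theta\alpha)$. \qed

\section{Examples concerning the conventions}\label{app:examples}

We fixed three conventions above. The following scalar examples explain why. None of them is used in the proofs.

\paragraph{Fixed pairs.}
Let $q=\delta n$ be a positive integer, with $\delta$ small. Let $A$ be the bucketed median with $\delta_{\max}=1/4$, and let $M$ be the median of the first $3q$ inputs. Consider the rule $\hat x=(1-\sqrt\delta)A+\sqrt\delta M$. If every fixed good pair has $\E|x_i-x_j|^2\le\rho^2$, then $\E|x_i-\bar x|^2\le\rho^2$ for all good $i$, and Lemma~\ref{lem:rules} gives $\E|M-\bar x|^2=\cO(\rho^2)$. Together with Theorem~\ref{thm:bucket}, this shows that the rule meets the fixed-pair definition with $c=\cO(1)$.

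Now let all workers be good and $\sigma=0$, so that $\beta=0$ and $\eta=1/8$. Take $f_i(x)=x^2/2+x/\sqrt\delta$ for $i\le3q$, and $f_i(x)=x^2/2$ otherwise. Then \eqref{eq:het} holds with $\zeta^2=3$ and $B=0$, and $\E\hat m^t=\E f'(x^{t-1})+1+\cO(\sqrt\delta)$. Hence $\E f'(x^t)=-1+\cO(\sqrt\delta)$ for all large $t$. The limiting error is $\Omega(1)$ rather than $\cO(\delta)$.

\paragraph{Unbalanced buckets.}
Let $n=3s+1$, $\delta=1/n$ and $\delta_{\max}=1/3$, and use buckets of sizes $s,s,s,1$. Let the good inputs be independent random signs, and let the one bad input be $2s$. With probability tending to $1/2$, two bucket averages are $o(1)$, the singleton equals $1$, and the remaining average exceeds $1$. The median, taken as the midpoint of the middle two, is then $1/2+o(1)$, while $\bar x\to0$ in probability. The mean squared error is $\Omega(1)$ although $\delta\rho^2=2/n$.

\paragraph{Starting from a stochastic gradient.}
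Let $n=1$, $\delta=0$, $f(x)=x^2/2$ and $x^0=T^{-1/2}$, with independent random signs as noise. KHJ prescribe $\eta=\Theta(1/T)$, and their stated rate is $\cO(1/T)$. Suppose that $m^1=g^1$. The iterates are affine in the signs. Let $\mu_t$ and $a_t$ be the coefficients of the first sign in $m^t$ and in $-x^t$. Then
\[
\mu_1=1\,,\qquad a_t=\eta(\mu_1+\dots+\mu_t)\,,\qquad\mu_{t+1}=\beta\mu_t-\alpha a_t\,.
\]
For $t\le1/(4\alpha)$, induction gives $|\mu_t|,|a_t|\le1$, and so $\mu_t\ge1-2\alpha t\ge1/2$. Thus $\E|x^t|^2\ge a_t^2\ge\eta^2t^2/4$ during the first $\Theta(T)$ rounds, and the average squared gradient is $\Omega(1)$. With $m^0=0$, Theorem~\ref{thm:main} gives $\cO(1/T)$ on the same problem.

\end{document}
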